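# Sharp iteration bounds for a value function algorithm in inverse optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the worst-case speed of the global solution algorithm of Dempe, Harder, Mehlitz, and Wachsmuth for inverse optimal control problems with $n$ parameters, a linear-quadratic lower level, and a convex upper level objective. A uniform grid of $O(\varepsilon^{-n})$ interpolation nodes certifies the accuracy $\varepsilon$, and we show that the adaptive algorithm can need polynomially more. Uniformly over bounded data, its iteration complexity is $\Theta(\varepsilon^{-(n+1)})$, already for box constraints and linear upper level objectives. On each fixed instance, its lower bounds are $\varepsilon$-accurate after $O(\varepsilon^{-(n+1/2)})$ iterations. This exponent is sharp as well: one instance with a quadratic objective and a general convex set of controls attains it up to a squared logarithm, for every initialization and every choice of subproblem solutions. If the parameters enter the objective only through a linear term, the fixed-instance exponent is $n$. Adding $2n$ further nodes per iteration gives the exponent $n$ uniformly.

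**Keywords** Bilevel optimal control · Global optimization · Inverse optimal control · Iteration complexity · Lower bounds

**Mathematics Subject Classification** 49M20 · 49N45 · 90C26 · 90C60

## 1 Introduction

The inverse problems studied here ask for $n$ parameters in the objective of a linear-quadratic optimal control problem such that the resulting optimal state and control minimize a second, convex functional. They are bilevel optimal control problems, see [9] for an overview. Following an idea from [10], they can be rewritten as single-level programs by means of the lower level optimal value function $\varphi$.

Dempe, Harder, Mehlitz, and Wachsmuth [3], building on [2], replace the convex function $\varphi$ by a piecewise affine interpolant. They solve the resulting relaxation globally and add its minimizer to the interpolation nodes. They prove that all accumulation points are global solutions, see [3, Theorem 6.1], and observe slow convergence numerically. A variant which subdivides simplices, and whose error is estimated through their size, is analyzed in [5]. A cheaper method aiming at stationary points is suggested in [8].

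We are not aware of a published rate for the original algorithm. A packing argument based on [3, Lemmas 5.4 and 6.1] gives $O(\varepsilon^{-2n})$ iterations for the accuracy $\varepsilon$, whereas a uniform grid needs $O(\varepsilon^{-n})$ nodes. Packing arguments are the standard tool for Lipschitz optimization, see [1,6], and for cutting plane models of smooth convex functions, see e.g. [11, Sect. 7]. There, each evaluation makes the model accurate on a ball of the appropriate size. An interpolation node does not have this effect, and the iterates may advance in very thin layers.

In this paper, we quantify this phenomenon. For the number of iterations until the algorithm's lower bound is $\varepsilon$-accurate, three exponents appear.

| Setting | Iterations | Sharpness |
|---|---|---|
| uniformly over bounded data | $O(\varepsilon^{-(n+1)})$ | Theorem 5.1 (box constraints) |
| each fixed instance | $O(\varepsilon^{-(n+1/2)})$ | Theorem 6.1 (general convex constraints, up to $\log^2$) |
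| each fixed instance whose objective contains the parameters only in a linear term | $O(\varepsilon^{-n})$ | Example 5.1 (box constraints) |

The upper bounds are proved in Theorem 4.1. In particular, the convergence of the objective values in [3, Theorem 6.1] can be strengthened to the rate $O(k^{-2/(2n+1)})$, and no better exponent is valid under its assumptions. The hard instances exist for every state equation with a sufficiently large control space. They are also unaffected by the curvature reduction from [3, Sect. 6.2].

In Sect. 2, we state the problem and the algorithm. Section 3 collects notation and basic estimates. Section 4 contains the upper bounds and a modified algorithm with the optimal exponent $n$. Lower bounds for box constraints are derived in Sect. 5, and Sect. 6 is devoted to the fixed hard instance. We close with some remarks in Sect. 7.

## 2 Problem statement

For $x\in\mathbb R^n$, the lower level problem reads

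$$\tfrac12\|\mathsf Cy-\mathsf Px\|_{\mathcal M}^2+\tfrac\sigma2\|u-\mathsf Qx\|_{\mathcal U}^2\to\min_{y,u},\qquad \mathsf Ay=\mathsf Bu,\quad u\in U_{\rm ad},\tag{OC($x$)}$$

and the inverse problem is

$$F(x,y,u)\to\min_{x,y,u},\qquad x\in S,\quad (y,u)\text{ solves (OC}(x)).\tag{IOC}$$

Throughout, we work in the setting of [3].

**Assumption 2.1** The spaces $\mathcal Y,\mathcal M,\mathcal U$ are Hilbert spaces, and $\sigma>0$. The operators $\mathsf A\colon\mathcal Y\to\mathcal Y^*$, $\mathsf B\colon\mathcal U\to\mathcal Y^*$, $\mathsf C\colon\mathcal Y\to\mathcal M$, $\mathsf P\colon\mathbb R^n\to\mathcal M$, and $\mathsf Q\colon\mathbb R^n\to\mathcal U$ are linear and bounded, and $\mathsf A$ is an isomorphism. The set $S\subset\mathbb R^n$ is a nonempty polytope, and $U_{\rm ad}\subset\mathcal U$ is nonempty, closed, and convex. The functional $F$ is convex and continuously Fréchet differentiable.

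We eliminate the state by setting $\mathsf T:=\mathsf{CA}^{-1}\mathsf B$ and

$$f(x,u):=\tfrac12\|\mathsf Tu-\mathsf Px\|_{\mathcal M}^2+\tfrac\sigma2\|u-\mathsf Qx\|_{\mathcal U}^2,\qquad J(x,u):=F(x,\mathsf A^{-1}\mathsf Bu,u).$$

Let $\psi(x)$ be the unique minimizer of $f(x,\cdot)$ over $U_{\rm ad}$, and put

$$\varphi(x):=f(x,\psi(x)),\qquad\gamma(x):=J(x,\psi(x)),\qquad\gamma^*:=\min_S\gamma.$$

For a finite set $X\subset\mathbb R^n$ of *nodes* and $x\in\operatorname{conv}X$, let $\xi_X(x)$ be the minimum of $\sum_i\mu_i\varphi(z^i)$ over all convex combinations $x=\sum_i\mu_iz^i$ of nodes. The function $\xi_X$ is convex. The error $\Delta_X:=\xi_X-\varphi$ is nonnegative and vanishes on $X$. If $S\subset\operatorname{conv}X$, then

$$J(x,u)\to\min_{x,u},\qquad x\in S,\quad u\in U_{\rm ad},\quad f(x,u)\le\xi_X(x)\tag{OVR($X$)}$$

is a relaxation of (IOC) and has a global minimizer, see [3, Sect. 6.1].

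**Algorithm 1** ([3, Algorithm 1])

- **S1** Choose a finite set $X_1$ with $S\subset\operatorname{int}\operatorname{conv}X_1$. Set $k:=1$.
- **S2** Find a global minimizer $(x^k,u^k)$ of (OVR($X_k$)).
- **S3** Stop if $f(x^k,u^k)=\varphi(x^k)$. Otherwise, put $X_{k+1}:=X_k\cup\{x^k\}$, increase $k$ by one, and return to **S2**.

A *run* is any finite or infinite sequence that can be generated in this way. We measure its progress by the error of the lower bound and by the computable optimality gap,

$$e_k:=\gamma^*-J(x^k,u^k),\qquad \bar e_k:=\min_{j\le k}\gamma(x^j)-J(x^k,u^k).$$

Both are nonincreasing, they satisfy $0\le e_k\le\bar e_k$, and they vanish upon termination. Our objects of interest are

$$N(\varepsilon):=\#\{k\mid e_k>\varepsilon\}\ \le\ \bar N(\varepsilon):=\#\{k\mid\bar e_k>\varepsilon\}.$$

## 3 Notation and preliminaries

### 3.1 Notation

The Euclidean norm is $|\cdot|$, the unit vectors are $\mathbf e_1,\dots,\mathbf e_n$, and $t_+:=\max\{t,0\}$. We split $x=(x_1,x')$ with $x'\in\mathbb R^{n-1}$, where $x'$ is absent if $n=1$. For a run, we abbreviate $\Delta_k:=\Delta_{X_k}$ and $t_k:=\Delta_k(x^k)$.

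Let $D$ be the diameter of $X_1$. Let $r_0>0$ be such that $\operatorname{conv}X_1$ contains the closed $r_0$-neighborhood of $S$. We fix $M,\kappa>0$ with

$$\tfrac12\|\mathsf Ph\|_{\mathcal M}^2+\tfrac\sigma2\|\mathsf Qh\|_{\mathcal U}^2\le M|h|^2\quad\forall h\in\mathbb R^n,\qquad \sqrt{2/\sigma}\,\max_{x\in S}\|J'_u(x,\psi(x))\|\le\kappa.$$

The letters $c$ and $C$ denote positive constants which may change from line to line.

### 3.2 Preliminary results

By [3, Lemmas 4.1–4.3 and 5.4], the map $\psi$ is Lipschitz continuous, $\varphi$ is convex and differentiable with $\varphi'(x)=f'_x(x,\psi(x))$, and

$$\tfrac\sigma2\|u-\psi(x)\|_{\mathcal U}^2\le f(x,u)-\varphi(x)\qquad\forall(x,u)\in S\times U_{\rm ad}.\tag{1}$$

From $\varphi(z)\le f(z,\psi(x))$, we obtain

$$\varphi(z)\le\varphi(x)+\varphi'(x)\cdot(z-x)+M|z-x|^2\qquad\forall x,z\in\mathbb R^n.\tag{2}$$

The next lemma is classical. Part (a) is the usual interpolation estimate, cf. [12]. Part (b) is the relation between empty balls and lifted point sets, cf. [4].

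**Lemma 3.1** *Let $X$ be finite, $x\in\operatorname{conv}X$, $z\in\mathbb R^n$, and $\rho>0$.*

*(a) If $x$ is a convex combination of nodes within distance $\rho$ of $z$, then $\Delta_X(x)\le M\rho^2$.*

*(b) If $\varphi-|\cdot|^2$ is convex and all nodes have distance at least $\rho$ from $z$, then $\Delta_X(x)\ge\rho^2-|x-z|^2$.*

*Proof* For a convex combination $x=\sum_i\mu_iz^i$, put

$$V:=\sum_i\mu_i|z^i-x|^2=\sum_i\mu_i|z^i-z|^2-|x-z|^2.$$

The number $\sum_i\mu_i\varphi(z^i)-\varphi(x)$ is at most $MV$ by (2). It is at least $V$ if $\varphi-|\cdot|^2$ is convex. □

**Lemma 3.2** *Each feasible point $(x,u)$ of (OVR($X$)) satisfies $\gamma(x)-J(x,u)\le\kappa\sqrt{\Delta_X(x)}$. In particular, $\bar e_k\le\kappa\sqrt{t_k}$.*

*Proof* Convexity gives $\gamma(x)-J(x,u)\le\|J_u'(x,\psi(x))\|\,\|u-\psi(x)\|_{\mathcal U}$. Now, apply (1). □

By Lemmas 3.1(a) and 3.2, a single relaxation on a uniform grid with $O(\varepsilon^{-n})$ nodes has an optimality gap of at most $\varepsilon$. This is the benchmark for Algorithm 1.

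## 4 Upper bounds

### 4.1 A counting lemma

Iterates with $t_k\approx\delta^2$ need not be $\delta$-separated. We therefore pack sets in $\mathbb R^{n+1}$, close to the graph of a distance function.

**Lemma 4.1** *Let $0<\delta\le\min\{\rho,R\}$. Let $z^1,\dots,z^m\in\mathbb R^n$ lie in a ball of radius $R$, let $p^1,\dots,p^m\in\mathbb R^n$ have norm at most $R$, and set*

$$\pi_k(z):=|z-z^k|^2-2p^k\cdot(z-z^k).$$

*Assume that*

$$\pi_k(z^j)\ge\delta^2\quad\text{for } j<k,\qquad\pi_k(z^j)\ge-\rho(\rho+|p^k|)\quad\text{for all }j,k.\tag{3}$$

*Then $m\le CR^n\rho\,\delta^{-(n+1)}$, where $C$ depends only on $n$.*

*Proof* Define

$$Z_k:=\{z^k+\theta p^k+h\mid\tfrac14\le\theta\le\tfrac12,\ |h|\le\tfrac\delta4\},$$

$$E_k:=\{(z,s)\in Z_k\times[0,\infty)\mid|z-z^k|^2\le s^2<|z-z^k|^2+\tfrac{\delta^2}8\}.$$

The set $Z_k$ has volume at least $c\,\delta^{n-1}(|p^k|+\delta)$. On $Z_k$, we have $|z-z^k|\le|p^k|+\delta$, so each fiber of $E_k$ has length at least $c\,\delta^2/(|p^k|+\delta)$. Thus, $E_k$ has volume at least $c\,\delta^{n+1}$.

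For $z=z^k+\theta p^k+h\in Z_k$ and any $j$, we have

$$\begin{aligned}|z-z^j|^2-|z-z^k|^2&=\theta\pi_k(z^j)+(1-\theta)|z^j-z^k|^2-2h\cdot(z^j-z^k)\\&\ge\theta\pi_k(z^j)-\delta^2/8.\end{aligned}\tag{4}$$

Let $(z,s)\in E_k$. For $j<k$, (3) and (4) give $s<|z-z^j|$, so $(z,s)\notin E_j$. Hence, the sets $E_k$ are pairwise disjoint.

Next, put $d(z):=\min_j|z-z^j|$, so that $d(z)\le s$. The definition of $Z_k$ yields $|p^k|\le4s+\delta$. By (3) and (4),

$$s^2\le d(z)^2+\tfrac12\rho(\rho+|p^k|)+\tfrac14\delta^2\le d(z)^2+2\rho s+\tfrac54\rho^2.$$

Thus, $(s-\rho)^2\le d(z)^2+\frac94\rho^2$, and so $d(z)\le s\le d(z)+\frac52\rho$. All sets $Z_k$ lie in one ball of radius $2R$. Therefore, $\bigcup_kE_k$ has volume at most $CR^n\rho$. □

### 4.2 Three convergence rates

We will use the condition

$$\inf\{J(x,u)\mid x\in S,\ u\in U_{\rm ad}\}<\gamma^*,\tag{5}$$

which says that dropping lower level optimality changes the optimal value.

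**Theorem 4.1** *Every run of Algorithm 1 has the following properties.*

*(a) We have $\bar N(\varepsilon)\le C\varepsilon^{-(n+1)}$, where $C$ depends only on $n,D,r_0,M,\kappa$.*

*(b) We have $N(\varepsilon)\le C\varepsilon^{-(n+1/2)}$, where $C$ depends on the instance and on $X_1$.*

*(c) If $F(x,y,u)=b\cdot x+F_0(y,u)$ for some $b\in\mathbb R^n$, then $N(\varepsilon)\le C\varepsilon^{-n}$, where $C$ depends on the instance and on $X_1$.*

*Under (5), assertions (b) and (c) also hold for $\bar N$.*

*Proof* Put $I(\delta):=\{k\mid M\delta^2<t_k\le4M\delta^2\}$. Lemma 3.1(a) gives $\Delta_k\le MD^2$ on $\operatorname{conv}X_1$, so $I(\delta)$ is empty for $\delta\ge D$. By Lemma 3.2, each $k$ with $\bar e_k>\varepsilon$ belongs to $I(2^i\varepsilon/(\kappa\sqrt M))$ for some integer $i\ge0$. Hence, it suffices to show $\#I(\delta)\le C\delta^{-q}$ for $\delta<D$ and $q=n+1$, $n+\frac12$, and $n$, respectively.

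(a) For $k\in I(\delta)$, choose an affine minorant $\ell_k$ of $\xi_{X_k}$ which is exact at the interior point $x^k$. Set $z^k:=x^k$ and $p^k:=(\ell_k'-\varphi'(x^k))/(2M)$. With $\pi_k$ as in Lemma 4.1, inequality (2) becomes

$$\ell_k(x)-\varphi(x)\ge t_k-M\pi_k(x)\qquad\forall x\in\mathbb R^n.\tag{6}$$

If $p^k\neq0$, we insert $x=x^k+r_0p^k/|p^k|$, where the left-hand side is at most $MD^2$. This shows $|p^k|\le R:=D^2/r_0$.

For $j<k$, the point $x^j$ is a node, so $\ell_k(x^j)\le\varphi(x^j)$. Then (6) gives $\pi_k(x^j)\ge\delta^2$. Since $\pi_k\ge-|p^k|^2$, Lemma 4.1 applies with $\rho=R$ to each finite subset of $I(\delta)$. This proves (a).

If (5) fails, then $e_k=0$ for all $k$, and $N$ vanishes. Thus, we may assume (5) in the remainder. Due to the bound just shown, we only need to consider small $\delta$.

(b) Let $k\in I(\delta)$. The point $(x^k,u^k)$ minimizes $J$ over $S\times U_{\rm ad}$ subject to the convex constraint $f(x,u)\le\ell_k(x)$. Since $t_k>0$, the pair $(x^k,\psi(x^k))$ is a Slater point. By the multiplier rule for convex programs [7, Sect. 8.3], there is $\alpha_k\ge0$ such that

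$$J(x,u)+\alpha_k\big(f(x,u)-\ell_k(x)\big)\ge\gamma^*-e_k\qquad\forall(x,u)\in S\times U_{\rm ad},\tag{7}$$

with equality at $(x^k,u^k)$. Lemma 3.2 gives $e_k\le C\delta$.

Fix $(x^\circ,u^\circ)\in S\times U_{\rm ad}$ with $J(x^\circ,u^\circ)<\gamma^*$. By (6), the number $f(x^\circ,u^\circ)-\ell_k(x^\circ)$ is bounded from above independently of $k$ and $\delta$. Hence, (7) implies $\alpha_k\ge c$ for small $\delta$.

Now, insert $(x^j,u^j)$ with $j\in I(\delta)$ into (7). We have $J(x^j,u^j)\le\gamma^*$, and (6) gives $f(x^j,u^j)-\ell_k(x^j)\le t_j+M\pi_k(x^j)$. Therefore,

$$\pi_k(x^j)\ge-4\delta^2-C\delta/\alpha_k.\tag{8}$$

The right-hand side is at least $-C\delta$, so Lemma 4.1 applies with $\rho=C\sqrt\delta$.

(c) The polytope $S$ has finitely many faces. It is therefore enough to count those $k\in I(\delta)$ for which $x^k$ lies in the relative interior of a fixed face. Let $\mathsf R$ be the orthogonal projection onto the linear space parallel to this face. Replacing $p^k$ by $\mathsf Rp^k$ does not change the numbers $\pi_k(x^j)$.

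Equality in (7) gives $\mathsf R\big[b+\alpha_k(f_x'(x^k,u^k)-\ell_k')\big]=0$. By (1), we have $|f_x'(x^k,u^k)-\varphi'(x^k)|\le C\delta$. Consequently,

$$|\alpha_k^{-1}\mathsf Rb-2M\mathsf Rp^k|\le C\delta.$$

If $\mathsf Rb=0$, then $\pi_k(x^j)\ge-|\mathsf Rp^k|^2\ge-C\delta^2$. Otherwise, $\alpha_k^{-1}\le C(\delta+|\mathsf Rp^k|)$, and (8) yields $\pi_k(x^j)\ge-C\delta(\delta+|\mathsf Rp^k|)$. In both cases, Lemma 4.1 applies with $\rho=C\delta$. □

Assertion (c) covers the tracking-type objectives in [3, Example 2.1 and Sect. 6.2].

### 4.3 A modified update

At the price of $2n$ more lower level solves per iteration, the usual packing argument gives the grid rate.

**Proposition 4.1** *Replace the update in **S3** by*

$$X_{k+1}:=X_k\cup\{x^k\}\cup\{x^k\pm h_k\mathbf e_i\mid i=1,\dots,n\},\qquad h_k:=\min\{r_0,\tfrac12\sqrt{t_k/M}\}.$$

*Then $\bar N(\varepsilon)\le C\varepsilon^{-n}$, where $C$ depends only on $n,D,r_0,M,\kappa$.*

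*Proof* For $k\in I(\delta)$, we have $\delta r_0/D\le h_k\le\delta$. The convex hull of the new nodes contains the ball of radius $h_k/\sqrt n$ around $x^k$. On this ball, Lemma 3.1(a) gives $\Delta_j\le M\delta^2$ for all $j>k$. Hence, the iterates with indices in $I(\delta)$ are $c\delta$-separated, and $\#I(\delta)\le C\delta^{-n}$. We conclude as in Theorem 4.1. □

## 5 Lower bounds for box-constrained problems

All our examples use the equivalent Hilbert space norm on $\mathcal U$ given by

$$\|u\|_*^2:=\tfrac12\|\mathsf Tu\|_{\mathcal M}^2+\tfrac\sigma2\|u\|_{\mathcal U}^2$$

and the choice $\mathsf P:=\mathsf{TQ}$. Then $f(x,u)=\|u-\mathsf Qx\|_*^2$. From now on, orthogonality in $\mathcal U$ refers to this norm.

**Remark 5.1** The curvature reduction in [3, Sect. 6.2] subtracts $\frac12x^\top Hx$ from $f$, where

$$H=\mathsf P^*\mathsf P+\sigma\mathsf Q^*\mathsf Q-(\mathsf P^*\mathsf T+\sigma\mathsf Q^*)(\mathsf T^*\mathsf T+\sigma\mathsf I)^{-1}(\mathsf T^*\mathsf P+\sigma\mathsf Q).$$

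For $\mathsf P=\mathsf{TQ}$, we have $H=0$. Thus, all lower bounds below also hold with curvature reduction.

We will force the iterates to follow a front which moves in the direction $\mathbf e_1$. The next lemma measures the cost of this motion. Given $a,r>0$, we say that $x\in\mathbb R^n$ *covers* $z\in\mathbb R^n$ if

$$|x-z|^2<a+2r(x_1-z_1).$$

We say that $x$ covers $z$ *closely* if, in addition, $x_1-z_1\le a/r$.

**Lemma 5.1**

*(a) If $\varphi-|\cdot|^2$ is convex, $z\in\operatorname{conv}X$, and $\Delta_X(z)<a$, then some node covers $z$.*

*(b) The points covered closely by a given $x$ lie within distance $\sqrt{3a}$ of $x$. They form a set of measure at most $Ca^{(n+1)/2}/r$, where $C$ depends only on $n$.*

*(c) If $x$ covers $z$, but not closely, then $|x-z|^2<3r(x_1-z_1)$ and, thus, $|x-z|<3r$.*

*Proof* The points covering $z$ form the open ball with center $z+r\mathbf e_1$ and radius $\sqrt{r^2+a}$. Hence, (a) follows from Lemma 3.1(b). In (b), we have $|x-z|^2<3a$ and $-a/(2r)<x_1-z_1\le a/r$. In (c), we have $a<r(x_1-z_1)$. □

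For the rest of this section, let $\mathcal U=L^2(\Omega)$ for a bounded domain $\Omega\subset\mathbb R^d$, and let $S=[0,1]^n$. Fix a measurable set $E\subset\Omega$ with $0<|E|<|\Omega|$ and characteristic function $\chi$. The functions vanishing outside $E$ form a closed subspace of infinite codimension. We choose orthonormal vectors $q_1,\dots,q_n$ orthogonal to it.

**Theorem 5.1** *In this setting, let $\mathsf A,\mathsf B,\mathsf C,\sigma$, and $X_1$ be given. There is $c>0$ with the following property. For each sufficiently small $\varepsilon>0$, there are operators $\mathsf P,\mathsf Q$, a box $U_{\rm ad}$, and a linear functional $F$, all bounded independently of $\varepsilon$, such that every run has at least $c\,\varepsilon^{-(n+1)}$ iterations and*

$$e_k>\varepsilon,\qquad\gamma(x^k)>\gamma^*+\varepsilon,\qquad\operatorname{dist}(x^k,\operatorname{argmin}_S\gamma)\ge\tfrac12$$

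*for all $k\le c\,\varepsilon^{-(n+1)}$.*

*Proof* With $\delta:=4\varepsilon$, we define

$$\mathsf Qx:=\sum_{i=1}^nx_iq_i+2\delta x_1\chi,\qquad U_{\rm ad}:=\{u\mid0\le u\le2\delta\chi\},\qquad F(x,y,u):=\delta x_1-\frac1{|E|}\int_Eu.$$

For $u\in U_{\rm ad}$, we have $f(x,u)=|x|^2+\|u-2\delta x_1\chi\|_*^2$. Thus, $\varphi-|\cdot|^2$ is convex. On $S$, we find $\psi(x)=2\delta x_1\chi$, $\varphi(x)=|x|^2$, and $\gamma(x)=-\delta x_1$.

Put $s_k:=1-e_k/\delta$, so that $J(x^k,u^k)=\delta s_k-2\delta$. The sequence $\{s_k\}$ is nondecreasing, and it reaches or tends to $1$ by Theorem 4.1. From $J(x,u)\ge\delta x_1-2\delta$ on $S\times U_{\rm ad}$, we infer $x_1^k\le s_k$.

Let $z\in Z:=[0,\frac12]\times[0,1]^{n-1}$, and let $k$ be the first index with $s_k>z_1$. Since $J(z,2\delta\chi)<J(x^k,u^k)$, the pair $(z,2\delta\chi)$ is infeasible for (OVR($X_k$)). Hence,

$$\Delta_k(z)<a:=4\delta^2\|\chi\|_*^2.$$

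We apply Lemma 5.1 with $r:=\frac14(4\,\#X_1)^{-1/n}$ and find a node in $X_k$ which covers $z$. If this node is an iterate $x^j$ with $j<k$, then $x_1^j\le s_j\le z_1\le\frac12$, so it covers $z$ closely.

For small $\varepsilon$, we have $a\le3r^2$. Then the nodes in $X_1$ cover a set of measure at most $\#X_1\cdot(4r)^n=\frac14$, while $Z$ has measure $\frac12$. By Lemma 5.1(b), at least $c\,ra^{-(n+1)/2}$ indices $j$ satisfy $s_j\le\frac12$. These indices form an initial segment of the run, and they satisfy $e_j\ge2\varepsilon$ and $x^j_1\le\frac12$. All assertions follow. □

The constants $M$ and $\kappa$ can be chosen independently of $\varepsilon$ here, so Theorem 4.1(a) is sharp. The next example shows that no choice of nodes achieves an exponent below $n$. In particular, Theorem 4.1(c) and Proposition 4.1 are sharp.

**Example 5.1** Take $\mathsf Qx:=\sum_ix_iq_i$, $U_{\rm ad}:=\{u\mid0\le u\le\chi\}$, and $F(x,y,u):=-|E|^{-1}\int_Eu$. Then $\varphi=|\cdot|^2$ and $\gamma=0$. Let $X$ be any set of $m$ nodes with $S\subset\operatorname{conv}X$. By comparing volumes, we find $z\in S$ at distance at least $\rho:=\frac13m^{-1/n}$ from $X$. Lemma 3.1(b) gives $\Delta_X(z)\ge\rho^2$. Thus, $(z,\theta\chi)$ is feasible for (OVR($X$)) with $\theta:=\min\{1,\rho/\|\chi\|_*\}$. The error of the lower bound is at least $\theta\ge c\,m^{-1/n}$.

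## 6 A fixed instance with the exponent $n+1/2$

The instance in Theorem 5.1 depends on $\varepsilon$, and by Theorem 4.1(b) this is unavoidable. We now build one instance which contains moving fronts at infinitely many scales. A strip of width proportional to $\lambda$ will cost $c\lambda^{-2n}$ iterations at the accuracy $\lambda^2/2$. This is the order of an entire uniform grid, and there is room for almost $1/\lambda$ such strips.

### 6.1 The construction

Let $S=[0,1]^n$, and let $\{\lambda_i\}_{i\in\mathbb N}$ be positive numbers with $\sum_i\lambda_i\le\frac14$. Choose intervals $[b_i-\lambda_i,b_i+\lambda_i]\subset[0,\frac12]$ with disjoint interiors. Outside these intervals, set $h^\pm(v):=v^2$. For $v=b_i+\eta$ with $|\eta|\le\lambda_i$, set

$$h^+(v):=b_i^2+2b_i\eta+\lambda_i|\eta|,\qquad h^-(v):=b_i^2+2b_i\eta+2\lambda_i|\eta|-\lambda_i^2.$$

On each interval, $h^+$ replaces the parabola by two chords, and $h^-$ replaces it by the tangents at the two endpoints. Each such replacement preserves convexity, so $h^+$ and $h^-$ are convex. With $K:=[-1,1]\times[0,1]$ and $\Pi(v,w):=\max\{h^+(v),h^-(v)+w\}$, we consider the model

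$$\begin{aligned}\hat f(x,v,w)&:=(x_1-v)^2+x_1^2+2|x'|^2+w^2+\Pi(v,w),\\ \hat J(x,v,w)&:=(x_1-2v)^2-w,\qquad\qquad(v,w)\in K.\end{aligned}\tag{9}$$

The nonsmooth term $\Pi$ can be moved into the control constraints.

**Lemma 6.1** *Let $\mathsf A,\mathsf B,\mathsf C,\sigma$ be given, and let $\dim\mathcal U\ge n+2$. There is an instance of (IOC) with $\mathsf P=\mathsf{TQ}$, compact $U_{\rm ad}$, and convex quadratic $F$ with the following properties. Its value function differs from $\min_K\hat f(x,\cdot,\cdot)$ by a constant. Moreover, a linear map $u\mapsto(v,w)$ takes the feasible set of each problem (OVR($X$)) onto that of the corresponding relaxation of (9), and it preserves objective values.*

*Proof* The function $\Gamma(v,w):=\frac12(v^2+w^2)+\Pi(v,w)$ is nonnegative and has a Lipschitz constant $\Lambda>0$ on $K$. Put $\beta:=\Lambda^2/2$ and $\zeta:=\sqrt{\beta+\Gamma}$. For $p,\tilde p\in K$, we have $|\zeta(p)-\zeta(\tilde p)|^2\le\frac12|p-\tilde p|^2$. The strong convexity of $\Gamma$ then gives

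$$\Big(\frac{\zeta(p)+\zeta(\tilde p)}2\Big)^2\ge\frac{\zeta(p)^2+\zeta(\tilde p)^2}2-\frac{|p-\tilde p|^2}8\ge\zeta\Big(\frac{p+\tilde p}2\Big)^2.$$

Hence, the continuous function $\zeta$ is convex on $K$.

Choose orthonormal vectors $q_1,\dots,q_{n+2}\in\mathcal U$. Set $\mathsf Qx:=\sqrt2\sum_{i=1}^nx_iq_i$ and

$$U_{\rm ad}:=\Big\{\tfrac1{\sqrt2}(vq_1+wq_{n+1})+tq_{n+2}\ \Big|\ (v,w)\in K,\ \zeta(v,w)\le t\le\max_K\zeta\Big\}.$$

This set is compact and convex. The coordinates $v,w$ extend to bounded linear functionals of $u\in\mathcal U$, and we put $F(x,y,u):=\hat J(x,v,w)$. On $U_{\rm ad}$, we have

$$f(x,u)=2(x_1-\tfrac v2)^2+2|x'|^2+\tfrac12w^2+t^2\ge\hat f(x,v,w)+\beta,$$

with equality for $t=\zeta(v,w)$. The constant $\beta$ is added to both $\varphi$ and $\xi_X$, so the claim follows. □

From now on, we drop $\beta$ and work with (9). Since $\hat f-|x|^2$ is jointly convex, $\varphi-|\cdot|^2$ is convex.

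### 6.2 The iterates in one strip

Fix a run and an index $i$. We write

$$b:=b_i,\quad\lambda:=\lambda_i,\quad L:=\lambda/40,\quad\tau(x):=x_1-2b,\quad W:=\{x\in S\mid0<\tau(x)<4L\}.$$

The strips $W$ belonging to different indices $i$ are disjoint.

**Lemma 6.2** *We have $\gamma^*=0$, and $\varphi-2|\cdot|^2$ is affine on $W$. If $e_k\le\frac12$, then*

$$\Delta_k(x)\le\big(e_k+\tau(x)^2\big)^2+\big(e_k+\tau(x)^2-\lambda^2\big)_+\qquad\forall x\in W,\tag{10}$$

*and equality holds at $x^k$ whenever $x^k\in W$.*

*Proof* Put $\varphi_0(x):=(x_1-b)^2+b^2+x_1^2+2|x'|^2$. For $v=b+\eta$ with $|\eta|\le\lambda$ and $\tau=\tau(x)$, we compute

$$\hat f-\varphi_0=\eta^2-2\tau\eta+\lambda|\eta|+w^2+(w-\lambda^2+\lambda|\eta|)_+,\qquad\hat J=(\tau-2\eta)^2-w.$$

For $|\tau|\le\lambda/2$, the point $(\eta,w)=(0,0)$ minimizes $\hat f$ locally and, by convexity, on all of $K$. Thus, $\varphi=\varphi_0$ for such $x$, and $\gamma(x)=0$ if $\tau(x)=0$. Since $\hat f$ is strictly increasing in $w\ge0$, all lower level solutions have $w=0$. Hence, $\gamma\ge0$ and $\gamma^*=0$.

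Let $x\in W$ and $e_k\le\frac12$. We claim that the right-hand side of (10) is the optimal value of the convex problem

$$\hat f(x,v,w)-\varphi(x)\to\min_{v,w},\qquad(v,w)\in K,\quad\hat J(x,v,w)\le-e_k.\tag{11}$$

This value is attained at the feasible point $\eta=0$, $w=w_0:=e_k+\tau^2\in(0,1)$. Every feasible point with $|\eta|\le\lambda$ satisfies $w\ge w_0-4\tau|\eta|$. Consequently,

$$w^2\ge w_0^2-8\tau|\eta|,\qquad w+\lambda|\eta|\ge w_0.$$

Its objective value therefore exceeds that of $(0,w_0)$ by at least $(\lambda-10\tau)|\eta|\ge0$. By convexity, the claim follows.

If (10) failed at $x$, then $(x,b,w)$ with $w$ slightly larger than $w_0$ would be feasible for the $k$th relaxation. Its objective value would lie below $-e_k$, which is impossible. Finally, the controls of the $k$th iterate are feasible for (11) with $x=x^k$, and they satisfy $\hat f-\varphi\le\Delta_k(x^k)$. This gives equality at $x^k$. □

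Let $k_0$ be the first index with $e_{k_0}\le\frac12$. For all but finitely many $i$, we have

$$W\cap X_{k_0}=\emptyset,\qquad\lambda\le10^{-3}.\tag{12}$$

We assume (12) in the remainder of this subsection. Put

$$\tau_k:=\tau(x^k),\qquad s_k:=\sqrt{(\lambda^2-e_k)_+}.$$

The number $s_k$ is the position of the front. It is nondecreasing, and it reaches or tends to $\lambda$. In contrast to Theorem 5.1, iterates may now appear ahead of the front. We call $k$ a *scout* if

$$x^k\in\operatorname{int}S,\qquad L<\tau_k<3L,\qquad d_k:=\tau_k-s_k>0.$$

Given $r>0$, a scout $j$ *blocks* a point $z$ if

$$s_j\le\tau(z)\qquad\text{and}\qquad|x^j-z|^2<3r(\tau_j-\tau(z)).$$

The main step is to show that the scouts cannot block the whole strip.

**Lemma 6.3** *There is $c>0$, depending only on $n$, with the following property. For some $r\in[c\lambda,L/3]$, there is a measurable set*

$$Z\subset\{z\mid L<\tau(z)<3L-3r,\ z'\in[\tfrac14,\tfrac34]^{n-1}\}$$

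*of measure at least $c\lambda$ such that no point of $Z$ is blocked by a scout.*

*Proof* Let $k$ be a scout. Then $k\ge k_0$ by (12), and $e_k+\tau_k^2>\lambda^2$. Near $x^k$, the right-hand side of (10) thus equals $G_k(\tau(x))$, where

$$G_k(\tau):=(e_k+\tau^2)^2+e_k+\tau^2-\lambda^2.$$

The smooth function $\varphi+G_k\circ\tau$ touches the convex function $\xi_{X_k}$ from above at $x^k$. Hence, its tangent plane at $x^k$ supports $\xi_{X_k}$, which means

$$\Delta_k(x)\ge G_k(\tau_k)+G_k'(\tau_k)(\tau(x)-\tau_k)-2|x-x^k|^2\qquad\forall x\in W.\tag{13}$$

Let $j<k$ be another scout. We insert the node $x^j$ into (13) and use $G_k''\le6$ on $[0,4L]$. This gives $5|x^j-x^k|^2\ge G_k(\tau_j)\ge\tau_j^2-s_k^2$. In particular,

$$5|x^j-x^k|^2\ge L(\tau_j-s_k).\tag{14}$$

*Case 1: $n\ge2$.* Put $\theta:=1/120$. To each scout $j$, we assign the cylinder

$$Y_j:=\{z\mid\theta d_j<\tau_j-\tau(z)<2\theta d_j,\ |z'-(x^j)'|^2<\theta Ld_j/40\}.$$

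Suppose that $Y_j\cap Y_k\ne\emptyset$ for scouts $j<k$, and let $d:=\max\{d_j,d_k\}<3L$. Then

$$\tau_j-s_k>\theta d_j+(1-2\theta)d_k\ge\theta d,\qquad|x^j-x^k|^2<4\theta^2d^2+\frac{\theta Ld}{10}\le\frac{\theta Ld}5.$$

This contradicts (14), so the cylinders are disjoint. They lie in $\{z\mid0<\tau(z)<3L,\ z'\in(-1,2)^{n-1}\}$. Hence,

$$\sum_jd_j(Ld_j)^{(n-1)/2}\le CL.$$

A point $z$ blocked by $j$ satisfies $s_j\le\tau(z)<\tau_j$ and $|z'-(x^j)'|^2<3rd_j$. The set of blocked points thus has measure at most

$$C\sum_jd_j(rd_j)^{(n-1)/2}\le C(r/L)^{(n-1)/2}L,$$

where $C$ depends only on $n$. We choose $r/L\le\frac13$ so small that this is at most half the measure of $\{z\mid L<\tau(z)<2L,\ z'\in[\frac14,\frac34]^{n-1}\}$. The unblocked part of this set serves as $Z$.

*Case 2: $n=1$.* It suffices to find an open subinterval of $(L,3L)$ of length $L/10$ which contains $\tau_j$ for no scout $j$. Then we can take $r:=L/60$ and let $\tau(Z)$ be the open left half of this interval.

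First, suppose that all scouts with $\tau_k<6L/5$ have $s_k=0$. By (14), any two of them would be more than $L/\sqrt5$ apart. Thus, there is at most one, and one half of $(L,6L/5)$ has the desired property.

Otherwise, there is a scout $k$ with $\tau_k<6L/5$ and $e_k<\lambda^2$. For any scout $m$, put

$$p_m(t):=G_m(\tau_m)+G_m'(\tau_m)t-2t^2.$$

Since $G_m(\tau_m)>0$ and $G_m'(\tau_m)\ge2\tau_m$, we have $p_m>0$ on $[0,\tau_m]$. By (13),

$$X_m\cap W\text{ contains no point }x\text{ with }\tau(x)\in[\tau_m,2\tau_m].\tag{15}$$

For the scout $k$, we have $e_k+\tau_k^2\le2\lambda^2$. Together with (12), this gives $G_k(\tau_k)\le1.01\tau_k^2$ and $G_k'(\tau_k)\le2.01\tau_k$. Hence, $p_k(\frac32\tau_k)<0$.

The function $\xi_{X_k}$ is affine between consecutive nodes, and $x^k\notin X_k$. So, within $W$, the identity $\Delta_k(x^k+t)=p_k(t)$ holds up to the first node to the right of $x^k$. By $\Delta_k\ge0$ and (15), the $\tau$-coordinate $\nu$ of this node satisfies

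$$2\tau_k<\nu<\tfrac52\tau_k<3L.$$

No scout $m\le k$ has $\tau_m\in(\nu/2,\nu)$, by the choice of $\nu$. No scout $m>k$ has $\tau_m\in(\nu/2,\nu)$ either, since this would violate (15). The interval $(\nu/2,\nu)$ lies in $(L,3L)$ and is longer than $L$, which completes the proof. □

**Lemma 6.4** *At least $c\lambda^{-2n}$ indices $j$ satisfy $x^j\in W$ and $e_j>\lambda^2/2$, where $c>0$ depends only on $n$.*

*Proof* Take $r$ and $Z$ from Lemma 6.3, and set $a:=\lambda^4$. For $z\in Z$, let $k$ be the first index with $s_k>\tau(z)$. Then $e_k+\tau(z)^2<\lambda^2$, and (10) gives $\Delta_k(z)<a$.

By Lemma 5.1, some node in $X_k$ covers $z$, and its distance from $z$ is at most $\max\{\sqrt{3a},3r\}\le L$. Thus, it lies in $W\cap\operatorname{int}S$. By (12), it is an iterate $x^j$ with $j<k$. The choice of $k$ gives $s_j\le\tau(z)<3L$, so $e_j>\lambda^2/2$.

If $x^j$ did not cover $z$ closely, then Lemma 5.1(c) would show that $j$ is a scout which blocks $z$. Hence, all of $Z$ is covered closely by iterates with the asserted properties. By Lemma 5.1(b), their number is at least $c\lambda\,r\,a^{-(n+1)/2}\ge c\lambda^{-2n}$. □

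### 6.3 The lower bound

It remains to choose the widths $\lambda_i$.

**Theorem 6.1** *Let $n\ge1$ and $S=[0,1]^n$. Let $\mathsf A,\mathsf B,\mathsf C,\sigma$ be given, and let $\dim\mathcal U\ge n+2$.*

*(a) There is an instance of (IOC) with compact convex $U_{\rm ad}$ and convex quadratic $F$ such that, for every $X_1$ and every run,*

$$N(\varepsilon)\ge c\,\frac{\varepsilon^{-(n+1/2)}}{\log^2(1/\varepsilon)}\qquad\text{for all sufficiently small }\varepsilon>0.$$

*Here, $c>0$ depends only on $n$.*

*(b) Let $\omega$ be a positive function with $\omega(\varepsilon)\to0$ as $\varepsilon\searrow0$. There is an instance of the same type such that, for every $X_1$ and every run,*

$$\limsup_{\varepsilon\searrow0}\frac{N(\varepsilon)}{\omega(\varepsilon)\,\varepsilon^{-(n+1/2)}}=\infty.$$

*Proof* We use the instance from Lemma 6.1. For each run, there is $i_0$ such that (12) holds for all $i\ge i_0$. Since the strips are disjoint, Lemma 6.4 gives

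$$N(\varepsilon)\ge c\sum_{i\ge i_0,\ \lambda_i^2\ge2\varepsilon}\lambda_i^{-2n}.\tag{16}$$

(a) For each integer $m\ge5$, let the value $2^{-m}$ appear $\lfloor2^m/m^2\rfloor$ times in $\{\lambda_i\}$. Then $\sum_i\lambda_i\le\sum_{m\ge5}m^{-2}<\frac14$. For small $\varepsilon$, take the largest $m$ with $4^{-m}\ge2\varepsilon$. Then (16) yields $N(\varepsilon)\ge c\,2^{(2n+1)m}/m^2$, which is the claim.

(b) For $m\ge1$, choose strictly increasing integers $\mu_m\ge m+2$ such that $\varepsilon_m:=4^{-\mu_m}/2$ satisfies $\omega(\varepsilon_m)\le4^{-m}$. Let the value $2^{-\mu_m}$ appear $2^{\mu_m-m-2}$ times. Then $\sum_i\lambda_i=\frac14$. For large $m$, (16) yields $N(\varepsilon_m)\ge c\,2^{-m}\varepsilon_m^{-(n+1/2)}$, so the quotient at $\varepsilon_m$ is at least $c\,2^m$. □

**Remark 6.1** In terms of the iteration counter, $e_k=O(k^{-2/(2n+1)})$ holds on every instance, while the instance in Theorem 6.1(a) satisfies

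$$e_k\ge c\,(k\log^2k)^{-2/(2n+1)}$$

for large $k$. For one parameter, the worst-case exponent of Algorithm 1 is thus $2/3$, whereas $k$ equidistant nodes give the error $O(k^{-1})$.

**Remark 6.2** Theorem 6.1 concerns the objective values of the iterates and, consequently, the optimality gap. Unlike Theorem 5.1, it does not claim that good feasible points are found late. Indeed, the function $\gamma$ of (9) has infinitely many global minimizers.

## 7 Conclusions

We have determined the worst-case exponents of Algorithm 1 for reaching an $\varepsilon$-accurate lower bound. They are $n+1$ uniformly over bounded data, $n+\frac12$ for fixed instances, and $n$ for fixed instances whose objective contains the parameters only in a linear term. The loss against a uniform grid is caused by the rule of inserting only the relaxed minimizer. Curvature reduction does not remove it, while $2n$ additional nodes per iteration do.

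The set $U_{\rm ad}$ in Theorem 6.1 is not a box. For fixed box-constrained instances with a general convex objective, our results place the worst-case exponent between $n$ and $n+\frac12$. Its exact value remains open.
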